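\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lip}[1]{\|#1\|_{\mathrm{Lip}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Hiding convexity behind compositions of near-identity functions,\\
with implications for the complexity of stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the oracle complexity of minimizing a smooth function that
becomes convex after an unknown change of variables with a Lipschitz inverse.
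For smoothness $L$, hidden diameter $D$ and gradient variance $\sigma^2$, it is
$\Theta(LD^2/\epsilon+LD^4\sigma^2/\epsilon^3)$. Hence no randomized algorithm
improves on the $\epsilon^{-3}$ rate known for stochastic gradient methods, and
acceleration is impossible even without noise. We also determine the complexity
under hidden strong convexity, and show that the rate of cubic regularization
is optimal. Next, we show that the difficulty persists for well-conditioned
changes of variables: for every $\nu\in(0,1]$, maps with distortion $O(1/\nu)$
already force order $\epsilon^{-3+\nu}$ queries. The hard instances come from a
representation theorem, which realizes any deformation of an objective that
avoids small gradients as a composition of near-identity maps. Informally,
hidden convexity guarantees that stationary points are optimal, but in the worst
case it gives no help in finding them.
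\end{abstract}

\section{Introduction}

Many nonconvex problems in machine learning are convex problems written in the
wrong coordinates. In reinforcement learning with a general utility, for
instance, the objective is convex in the occupancy measure, whereas the learner
controls the policy \citep{zhang}. The map between the two depends on the unknown
environment, so the convex problem cannot be solved directly. This structure is
called hidden convexity.

\citet{np} proved that their cubic regularization of Newton's method converges
globally on such problems. \citet{fhh} developed the first-order theory,
assuming only that the hidden map has a Lipschitz inverse. They showed that
projected stochastic gradient methods reach accuracy $\epsilon$ with
$\tilde O(\epsilon^{-3})$ noisy gradients, or $\tilde O(\epsilon^{-1})$ exact
ones. The optimal rates for convex objectives are $\epsilon^{-2}$ and
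$\epsilon^{-1/2}$ \citep{ny,lan}, and it was left open whether the gap is real.
Under extra assumptions it is not: $\tilde O(\epsilon^{-2})$ samples suffice for
certain separable maps that can be sampled \citep{chen}, and \citet{tyurin}
recently reported the same rate for unknown maps with a Lipschitz Jacobian.

In this paper, we show that the gap is real, and we find the optimal rates up
to constant factors. Our construction has a parallel in the work of \citet{bel} on deep
residual networks. They factored a smooth bi-Lipschitz map into near-identity
maps by cutting a path from the identity into short steps, and they proved that
such factors do not create suboptimal critical points. Our representation theorem goes in the
opposite direction. If a path of \emph{objectives} never creates a small
gradient, then each short step along it is a near-identity change of variables,
so hidden convexity passes from one end of the path to the other. This lets us
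flatten an objective on a thin slab, which makes the direction of its minimizer
invisible. The flattening is permitted wherever the other variables supply a
gradient. To find the minimizer, an algorithm must therefore first find a
stationary point in those variables, and we are free to make that a hard
nonconvex problem.

The maps in this first construction are ill-conditioned, as the assumptions of
\citet{fhh} allow. Our second result shows that this is inessential. A
recursive construction brings the exponents arbitrarily close to the worst-case
ones while keeping both Lipschitz constants of the map independent of $\epsilon$
and of the dimension.

Lower bounds are known for several other nonconvex classes. We borrow the
method of revealing one random direction at a time from \citet{ws} and
\citet{carmon}, and the noise that delays each revelation from \citet{arjevani}.
The closest results are those of \citet{hinder} for quasar-convex functions and
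\citet{yue} for Polyak--\L ojasiewicz functions. Their instances do not come
with a convexifying map. \citet{bcr} showed that a smooth Polyak--\L ojasiewicz
function with a unique minimizer is a convex quadratic in suitable coordinates,
but a lower bound needs sharp control of the Lipschitz constant of those
coordinates. For the online version of hidden convexity, introduced by
\citet{ghai}, \citet{barakat} proved a lower bound for online gradient descent.
Our bounds concern a fixed objective and all algorithms.

\section{Notation and Definitions}

Vectors carry the Euclidean norm, and matrices and higher derivatives the
operator norm. We write $\lip{g}$ for the Lipschitz constant of $g$. The
\emph{distortion} of an invertible $g$ is $\lip{g}\lip{g^{-1}}$. In statements
and proofs, smooth means $C^\infty$. The letter $C$ denotes an absolute constant
that can change from line to line. We use the following standard fact
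\citep[cf.][]{bel}: if $g:\R^d\to\R^d$ is smooth and $\lip{g-\Id}\le\eta<1$,
then $g$ is a diffeomorphism and
\begin{equation}\label{e:near}
  \lip{g}\le 1+\eta,\qquad \lip{g^{-1}}\le (1-\eta)^{-1}.
\end{equation}

An \emph{instance} consists of a closed convex set $\X\subseteq\R^d$ containing
$0$, a function $F$ that has an $L$-Lipschitz gradient and attains its minimum
$F^*$ on $\X$, and an oracle. Given $x\in\X$, the oracle returns $F(x)$ and an
independently drawn vector $G$ with $\E G=\nabla F(x)$ and
$\E\|G-\nabla F(x)\|^2\le\sigma^2$. The instance is \emph{hidden convex} if
\[
  F=H\circ h\ \text{ on }\X,
\]
where $h:\X\to\R^d$ is injective, $\lip{h^{-1}}\le1$, the set $h(\X)$ is convex,
and $H$ is a convex function on it. Let $\mathcal C(L,D,\sigma)$ be the class of
hidden convex instances for which $h(\X)$ has diameter at most $D$. Let
$\mathcal S(L,\mu,\Delta,\sigma)$ be the class for which $H$ is $\mu$-strongly
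convex and $F(0)-F^*\le\Delta$. These are the smooth classes of \citet{fhh}.
They allow $\lip{h^{-1}}\le1/\mu_c$, and rescaling $h$ translates their
parameters into $D=D_{\mathcal U}/\mu_c$ and $\mu=\mu_c^2\mu_H$.

An algorithm knows $\X$ and the parameters of the class. It queries the oracle
adaptively, possibly at random, and outputs a point $\hat x\in\X$. The
\emph{complexity} $T_\epsilon$ of a class is the least $T$ for which some
algorithm using at most $T$ queries has $\E F(\hat x)-F^*\le\epsilon$ on every
instance in the class, in every dimension.

\section{Representation}

\begin{theorem}\label{t:rep}
Let $F_0,\phi:\R^d\to\R$ be smooth, with $\phi$ compactly supported, and let
$F_t=F_0+t\phi$. Suppose that on $\supp\phi$, for all $t\in[0,1]$,
\[
  \|\nabla F_t\|\ge\gamma>0,\qquad |\phi|\le B_0,\qquad
  \|\nabla\phi\|\le B_1,\qquad \|\nabla^2F_t\|\le B_2 ,
\]
and set $\Lambda=B_1/\gamma+B_0B_2/\gamma^2$. Then $F_1=F_0\circ g$ for a smooth
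diffeomorphism $g$ that is the identity outside $\supp\phi$. For every $m$, it
has a factorization
\[
  g=g_m\circ\cdots\circ g_1,\qquad \lip{g_i-\Id}\le e^{\Lambda/m}-1,
\]
and $\lip{g}$ and $\lip{g^{-1}}$ are at most $e^\Lambda$.
\end{theorem}

The perturbation $\phi$ is not required to have a small gradient. It can cancel
a component of $\nabla F_0$ completely, provided that some other component
survives. The second derivatives can also be large, because $B_2$ enters only
through the product $B_0B_2$. We will apply the theorem to a ridge whose height
and width are both a small number $a$, so that $B_0=a$, $B_2=O(1/a)$, and
$\Lambda$ does not depend on $a$. The vector field in the proof is the one from
the path method of \citet{moser}.

\begin{proof}
Define $V_t=-\phi\nabla F_t/\|\nabla F_t\|^2$ where $\nabla F_t\ne0$, and $V_t=0$
elsewhere. This field is smooth and vanishes outside $\supp\phi$. The derivative
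of $y\mapsto y/\|y\|^2$ has norm $1/\|y\|^2$, so $\lip{V_t}\le\Lambda$. Let
$\Phi_{t\to t'}$ be its flow from time $t$ to time $t'$. Along a trajectory,
\[
  \frac{d}{dt}F_t(x(t))=\phi+\ip{\nabla F_t}{V_t}=0,
\]
so $F_1=F_0\circ g$ for $g=\Phi_{1\to0}$. Cut the path into $m$ steps by setting
$g_i=\Phi_{1-(i-1)/m\,\to\,1-i/m}$. By Gr\"onwall's inequality,
\[
  \lip{g_i-\Id}\le\int_0^{1/m}\Lambda e^{\Lambda t}\,dt=e^{\Lambda/m}-1 .
\]
Applying \eqref{e:near} to each factor and letting $m\to\infty$ gives the last
claim.
\end{proof}

\section{Optimal rates under hidden convexity}

Our main result identifies the complexity of both classes.

\begin{theorem}\label{t:main}
The following hold, with absolute constants, for all $\sigma\ge0$.
\begin{enumerate}
\item[(a)] If $\kappa:=LD^2/\epsilon\ge C$, then
\[
  T_\epsilon(\mathcal C(L,D,\sigma))
  =\Theta\!\left(\kappa\left(1+\frac{\sigma^2D^2}{\epsilon^2}\right)\right).
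\]
\item[(b)] If $\kappa:=L/\mu\ge C$ and $\Delta\ge256\epsilon$, then
\[
  T_\epsilon(\mathcal S(L,\mu,\Delta,\sigma))
  =\Theta\!\left(\kappa\left(\log\frac\Delta\epsilon
   +\frac{\sigma^2}{\mu\epsilon}\right)\right).
\]
\end{enumerate}
\end{theorem}

For convex and strongly convex objectives, the corresponding rates are
$\sqrt\kappa+\sigma^2D^2/\epsilon^2$ and
$\sqrt\kappa\log(\Delta/\epsilon)+\sigma^2/(\mu\epsilon)$. Thus hiding the
convexity costs a factor $\sqrt\kappa$ in the deterministic term and a factor
$\kappa$ in the stochastic term.

The lower bounds are the new part of the theorem. The upper bounds are those of
\citet{fhh} up to logarithmic factors, which we remove in
Appendix~\ref{a:upper}. In the lower bounds, $\X$ is an ellipsoid for (a) and
all of $\R^d$ for (b).

We derive the lower bounds from a more general statement. Its input is a
function whose stationary points can only be reached by discovering the
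coordinates in order. This is a variant of the zero-chains of \citet{carmon},
and no form of convexity is required of it.

\begin{definition}\label{d:chain}
For $K,\ell,S\ge1$, an \emph{$(N,K,\ell,S)$-chain} is a smooth $f:\R^N\to\R$
with $f(0)=0$ such that, for all $\xi\in\R^N$:
\begin{enumerate}
\item[(i)] $\|\nabla f(\xi)\|\le K$ and $\|\nabla^2f(\xi)\|\le S$;
\item[(ii)] if $|\xi_j|\le1/8$, then $|\partial_jf(\xi)|\le2$, and if also
  $j\ge2$ and $|\xi_{j-1}|\le1/8$, then $\partial_jf(\xi)=0$;
\item[(iii)] if $\xi_N\le1$, then $\|\nabla f(\xi)+\xi/(2\ell)\|\ge1/2$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{t:chain}
In either part of Theorem~\ref{t:main}, suppose that there is an
$(N,K,\ell,S)$-chain with $SK^2\ell\le\kappa/C$. Then the lower bound holds with
$N$ in place of the leading factor $\kappa$, even if $h$ is required to be a
smooth diffeomorphism of $\R^d$ with distortion at most $CK$.
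\end{theorem}

To deduce the lower bounds of Theorem~\ref{t:main}, fix two smooth functions
$s,b:\R\to[0,1]$. The first is nondecreasing, with $s=0$ on $(-\infty,1/4]$ and
$s=1$ on $[1,\infty)$. The second is supported in $[-1/2,1/2]$, with $b'=1$ on
$[-1/8,1/8]$. Define
\[
  \lambda(r,t)=(1-s(r))\,b(t).
\]
This function acts as a lock: adding it to $-t$ removes the slope near $t=0$,
until $r$ has grown. Let
\begin{equation}\label{e:plain}
  f(\xi)=-\sum_{j=1}^N\xi_j
  +\sum_{j=2}^N\bigl(\lambda(\xi_{j-1},\xi_j)-\lambda(0,0)\bigr).
\end{equation}
Its partial derivatives are bounded and its Hessian is tridiagonal with bounded
entries, so (i) holds with $K=O(\sqrt N)$ and $S=O(1)$. If $|\xi_j|\le1/8$, then
$\partial_jf$ equals $-1$ for $j=1$ and $-s(\xi_{j-1})$ for $j\ge2$, which gives
(ii). If $j$ is the first index with $\xi_j\le1$, then $\partial_jf\le-1$, which
gives (iii) with $\ell=1$. Hence $SK^2\ell=O(N)$, and we can take
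$N=\Omega(\kappa)$.

The proof of Theorem~\ref{t:chain} uses the following building block. Take an
orthogonal decomposition $\R^d=U\oplus U'$, orthonormal vectors
$u_1,\dots,u_N\in U$, and a unit vector $e\in U'$. For a small
$\delta\in(0,1/16]$, set
\[
  M=K/\delta,\qquad R=2M^2\ell,\qquad a=\delta/S .
\]
Let $A$ be the linear map that multiplies by $M$ on $U$ and is the identity on
$U'$. For $x\in\R^d$, write
\[
  z=Ax,\qquad \xi_j=\ip{u_j}{x},\qquad \eta=\ip ex=\ip ez .
\]
The cutoff $\chi(z)=1-s(4\|z\|^2/R^2)$ equals $1$ for $\|z\|\le R/4$ and $0$ for
$\|z\|\ge R/2$. Define
\begin{align}
  H(z)&=\frac{\|z\|^2}{2R}-\chi(\delta z)\,\eta, \notag\\
  F(x)&=H(z)+\chi(z)f(\xi)+a\,\chi(\delta z)\,\lambda(\xi_N,\eta/a).
  \label{e:F}
\end{align}
The minimizer of $H$ is $Re$. The last term of $F$ conceals the direction $e$
until the end of the chain has been reached.

\begin{lemma}\label{l:block}
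There is an absolute constant $\delta$ for which the following hold.
\begin{enumerate}
\item $\nabla^2H\succeq I/(2R)$ and $\|\nabla^2F\|\le CS$ everywhere.
\item $F=H\circ h$ for a smooth diffeomorphism $h$ of $\R^d$ with
  $\lip{h^{-1}}\le C$ and $\lip h\le CK$.
\item If $\|z\|\ge R/(2\delta)$, then $h(x)=z$ and $H(z)=\|z\|^2/(2R)$.
  If $\|z-Re\|\le R/3$, then $h(x)=z$ and $H(z)=\|z-Re\|^2/(2R)-R/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, the constants in $O(\cdot)$ do not depend on $\delta$. Regard
$\psi=\chi(z)f(\xi)$ as a function of $z$. Write $F=F_0+\phi$, where
$F_0=(H+\psi)\circ A$ and $\phi$ is the last term of \eqref{e:F}. As a function
of $z$, $f(\xi)$ is $\delta$-Lipschitz and vanishes at $0$, so
\begin{equation}\label{e:psi}
  |\psi|\le\delta R/2,\qquad \|\nabla\psi\|=O(\delta).
\end{equation}

Part 1: The $j$th derivative of $z\mapsto\chi(\delta z)$ has norm
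$O((\delta/R)^j)$, and $|\eta|\le R/(2\delta)$ on its support. So
$\|\nabla^2H-I/R\|=O(\delta/R)$, which is at most $1/(2R)$ for small $\delta$.
With respect to $x$, the $j$th derivatives of both cutoffs have norm
$O((M/R)^j)$. Since $M^2/R\le1/2$ and $S\le1/a$, the product rule gives
\begin{equation}\label{e:bounds}
  \|\nabla^2F_0\|=O(S)=O(1/a),\qquad |\phi|\le a,\qquad
  \|\nabla\phi\|=O(1),\qquad \|\nabla^2\phi\|=O(1/a).
\end{equation}
Thus $\|\nabla^2F\|=O(S/\delta)$.

Part 2: We first absorb $\psi$ into a single near-identity map. Let
$\omega=R-\eta$, so that $\omega\ge R/2$ on $\supp\psi$. Define
\[
  \tau=\sqrt{\omega^2+2R\psi}-\omega
\]
on $\supp\psi$, and $\tau=0$ elsewhere. By \eqref{e:psi}, the square root is at
least $R/4$. Hence $\tau$ is smooth, $|\tau|\le2R|\psi|/\omega\le2\delta R$, and
\[
  \|\nabla\tau\|=\frac{\|R\nabla\psi+\tau e\|}{\sqrt{\omega^2+2R\psi}}=O(\delta).
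\]
For small $\delta$, the map $g_0(z)=z-\tau(z)e$ therefore has
$\lip{g_0-\Id}\le1/2$. On the ball $\|z\|\le4R$ we have
$H(z)=\|z-Re\|^2/(2R)-R/2$, and so
\[
  H(g_0(z))=H(z)+\frac{(\omega+\tau)^2-\omega^2}{2R}=H(z)+\psi(z).
\]
That is, $F_0=H\circ g_0\circ A$.

Next we apply Theorem~\ref{t:rep} to $F_0$ and $\phi$. On $\supp\phi$ we have
$|\eta|\le a/2$ and $\xi_N\le1$. Let $\Pi$ be the orthogonal projection onto
$e^\perp$, and observe that $\|\Pi\nabla\phi\|=O(a)=O(\delta)$. There are two
cases. If $\|z\|\le R/4$, the components of $\nabla F_0$ along
$u_1,\dots,u_N$ form the vector
\[
  \nabla f(\xi)+M^2\xi/R=\nabla f(\xi)+\xi/(2\ell),
\]
so $\|\Pi\nabla F_0\|\ge1/2$ by (iii). If $\|z\|>R/4$, then, because $A$
commutes with $\Pi$ and shortens no vector,
\[
  \|\Pi\nabla F_0(x)\|\ge\|\Pi\nabla(H+\psi)(z)\|
  \ge\frac{\|z\|-|\eta|}{R}-O\!\left(\frac{|\eta|\delta}{R}\right)-O(\delta)
  \ge\frac14-O(\delta).
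\]
For small $\delta$, it follows that $\|\nabla(F_0+t\phi)\|\ge1/8$ on $\supp\phi$
for all $t\in[0,1]$. By \eqref{e:bounds}, Theorem~\ref{t:rep} applies with
$\Lambda=O(1)$, and gives $F=F_0\circ g$. Take $h=g_0\circ A\circ g$. By
\eqref{e:near}, $\lip{h^{-1}}\le2e^\Lambda$ and $\lip h\le2Me^\Lambda$.

Part 3: Both $\psi$ and $\phi$ vanish on the two regions, so $g_0$ and $g$ fix
their points. The formulas for $H$ follow from its definition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:chain}]
We nest $m$ copies of the building block, show that an algorithm discovers their
directions one at a time, and then rescale. The number $m$, a probability
$p\in(0,1]$, and a large integer $n$ will be chosen below.

\emph{Nesting.} Let $J=m(N+1)$, and split $\R^d$, with $d=Jn$, into $J$
coordinate blocks of dimension $n$. Draw independent vectors $v_1,\dots,v_J$,
with $v_j$ uniform on the unit sphere of block $j$. Divide them, in order, into
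stages $k=0,\dots,m-1$ of $N+1$ vectors each. The vectors of stage $k$ play the
roles of $u_1,\dots,u_N,e$, and we call the last one $e_k$. Let $U'$ be the sum
of the blocks that contain the $e_k$, and $U$ the sum of the others. Then $A$
does not depend on the draw. Lemma~\ref{l:block} gives $F_{(k)}$, $H_{(k)}$ and
$h_{(k)}$ for stage $k$.

As in \citet{bel}, we dilate by factors in geometric progression. Set
$\rho=\delta/4$ and $c_k=R\sum_{i<k}\rho^ie_i$, so that $Ac_k=c_k$. For
$0\le k\le m$, let $\Omega_k$ be the closed ball with center $c_k$ and radius
$\rho^kR/\delta$. These balls are nested. Given $z=Ax$, let $k$ be the largest
index below $m$ with $z\in\Omega_k$, or $0$ if there is none, and define
\begin{align*}
  H(z)&=\rho^{2k}H_{(k)}\bigl((z-c_k)/\rho^k\bigr)-\frac R2\sum_{i<k}\rho^{2i},\\
  F(x)&=\rho^{2k}F_{(k)}\bigl((x-c_k)/\rho^k\bigr)-\frac R2\sum_{i<k}\rho^{2i},\\
  h(x)&=c_k+\rho^kh_{(k)}\bigl((x-c_k)/\rho^k\bigr).
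\end{align*}
The radius of $\Omega_{k+1}$ is $\rho^kR/4$. So by Part 3 of the lemma, the
formulas for $k$ and $k+1$ agree near the boundary of $\Omega_{k+1}$, and $h$
maps each $A^{-1}\Omega_k$ bijectively onto $\Omega_k$. Thus $h$ is a smooth
diffeomorphism and $F=H\circ h$. The dilations do not change the bounds on the
Hessians of $F$ and $H$ or on the derivatives of $h$ and $h^{-1}$. Hence Parts 1
and 2 of the lemma continue to hold.

The minimizer of $H$ is $c_m$, and
$F(0)-F^*\le a+(R/2)\sum_{i<m}\rho^{2i}\le R$. If $Ax\notin\Omega_m$, then
$h(x)\notin\Omega_m$, and strong convexity gives
\begin{equation}\label{e:gap}
  F(x)-F^*\ge\frac1{4R}\left(\frac{\rho^{m-1}R}4\right)^2
  =\frac{\rho^{2(m-1)}R}{64}.
\end{equation}

\emph{The oracle.} Let $\theta_j(x)=\ip{v_j}x$ and $\beta=\rho^ma/8$. Let $i(x)$
be the largest index with $|\theta_i(x)|\ge\beta$, or $0$ if there is none. For
$1\le k\le m$, if $Ax\in\Omega_k$, then
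$\ip{e_{k-1}}x\ge3\rho^{k-1}R/4\ge\beta$. Therefore
\begin{equation}\label{e:progress}
  Ax\in\Omega_k\quad\Longrightarrow\quad i(x)\ge k(N+1).
\end{equation}

Fix $x$, let $k$ be the stage that defines $F(x)$, and let $i=i(x)$. By
\eqref{e:F}, near $x$ the function $F$ is a fixed smooth function of
$\|Ax-c_k\|^2$ and the $\theta_j$ of stage $k$. Let $\gamma_j$ be its partial
derivative in $\theta_j$, with $\gamma_j=0$ if $j$ is not in stage $k$. The stage
$k$, the norm $\|Ax-c_k\|$, the value $F(x)$ and the $\gamma_j$ can all be
computed from $x$ and $\theta(x)$. By \eqref{e:progress}, $c_k$ is a known
combination of $v_1,\dots,v_i$. The coordinates $\xi$ and $\eta$ of stage $k$ are
the corresponding $\theta_j/\rho^k$, so those with index above $i$ are smaller
than $a/8$ in absolute value. For such a coordinate, the partial derivative of
\eqref{e:F}, with $\|z\|$ held fixed, is
\[
  \chi(z)\,\partial_jf(\xi)\ \text{ for }\xi_j,
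  \qquad\text{and}\qquad -\chi(\delta z)\,s(\xi_N)\ \text{ for }\eta .
\]
An index $j>i+1$ of stage $k$ has its predecessor in the same stage, by
\eqref{e:progress}. Hence (ii) implies that
\begin{equation}\label{e:locked}
  |\gamma_{i+1}|\le2,\qquad\text{and}\qquad
  \gamma_j=0\text{ in a neighborhood of $x$ for all }j>i+1 .
\end{equation}
The oracle tosses a coin $\zeta\in\{0,1\}$ with mean $p$ and returns
\[
  G=\nabla F(x)+(\zeta/p-1)\,\gamma_{i+1}v_{i+1},
\]
where the second term is omitted if $i=J$. This is unbiased, and its variance is
at most $4(1/p-1)$. By \eqref{e:locked}, the response is determined by $x$,
$\theta(x)$, $\zeta$ and the vectors $v_j$ with $j\le i+\zeta$. If
$Ax\notin\Omega_0$, it is determined by $x$ alone.

\emph{Slow progress.} Consider an algorithm that makes $T\le mN/(4p)$ queries
$x_1,\dots,x_T$ and outputs $x_{T+1}$. Let $n_t$ be the sum of the first $t$
coins. By Markov's inequality, $n_T<J$ with probability at least $3/4$. Call
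$x_t$ \emph{early} if $Ax_t\in\Omega_0$ and $i(x_t)>n_{t-1}$. We claim that, for
large $n$, an early point occurs with probability at most $1/4$.

Condition on the coins and on the algorithm's random seed. Replace all points
after the first early one by $0$, which does not affect whether an early point
occurs. Then each $x_t$ is a function of
$\theta(x_1),\dots,\theta(x_{t-1})$ and the $v_j$ with $j\le n_{t-1}$. Fix $j$,
and condition also on all the vectors other than $v_j$. Let $t_j$ be the last
$t\le T+1$ with $n_{t-1}<j$, and let $W_t$ be the span of the components of
$x_1,\dots,x_t$ in block $j$. For $t\le t_j$, the point $x_t$ depends on $v_j$
only through its inner products with the earlier points. Given those inner
products, the component of $v_j$ orthogonal to $W_{t-1}$ is rotation invariant in
a space of dimension at least $n-T$. So step $t$ adds at most $1/(n-T)$ to the
expected squared norm of the projection of $v_j$ onto $W_t$.

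An early point has norm at most $R/\delta$. If it has $i(x_t)=j$, then
$t\le t_j$, and the projection of $v_j$ onto $W_{t_j}$ has norm at least
$\beta\delta/R$. By Markov's inequality and a union bound over $j$, the
probability of an early point is at most
\[
  J\left(\frac R{\beta\delta}\right)^2\frac{T+1}{n-T},
\]
and we choose $n$ to make this at most $1/4$.

With probability at least $1/2$, therefore, $n_T<J$ and the output is not early.
In that case \eqref{e:progress} shows that $Ax_{T+1}\notin\Omega_m$. By
\eqref{e:gap}, there is a fixed choice of $v_1,\dots,v_J$ for which
\begin{equation}\label{e:error}
  \E F(x_{T+1})-F^*\ge\rho^{2(m-1)}R/128 .
\end{equation}

\emph{Rescaling.} Let $C_0$ be the absolute bound on $\lip{h^{-1}}$. For
$r>0$ and $\alpha=256\epsilon\rho^{-2(m-1)}/R$, replace $F$, $h$ and $H$ by
\[
  \alpha F(x/r),\qquad C_0r\,h(x/r),\qquad \alpha H\bigl(z/(C_0r)\bigr),
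\]
and scale the oracle accordingly. Now $\lip{h^{-1}}\le1$, the distortion is at
most $CK$, and the error in \eqref{e:error} is at least $2\epsilon$. The Hessian
of $F$ has norm $O(S\alpha/r^2)$, and the variance is at most
$4(\alpha/r)^2(1/p-1)$. Recall that $R=O(K^2\ell)$.

For (a), take $m=1$ and $\X=rA^{-1}\Omega_0$, which does not depend on the
$v_j$. Then $h(\X)$ is a ball of diameter $2C_0rR/\delta$, and we choose $r$ to
make this equal to $D$. The Hessian has norm $O(SR\epsilon/D^2)$, which is at
most $L$ because $SK^2\ell\le\kappa/C$. Since $\alpha/r=O(\epsilon/D)$, we can
take $1/p=1+\sigma^2D^2/(C\epsilon^2)$. The bound $T_\epsilon>mN/(4p)$ is then
the one claimed.

For (b), take $\X=\R^d$, and choose $r$ so that the strong convexity parameter
$\alpha/(2C_0^2r^2R)$ equals $\mu$. The Hessian has norm $O(SR\mu)$, which is
again at most $L$. Also, $F(0)-F^*\le\alpha R=256\epsilon\rho^{-2(m-1)}$. Taking
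$p=1$ and the largest $m$ for which this is at most $\Delta$ gives
$T_\epsilon=\Omega(N\log(\Delta/\epsilon))$. Taking $m=1$ instead gives
$(\alpha/r)^2=O(\mu\epsilon)$, so we can set
$1/p=1+\sigma^2/(C\mu\epsilon)$, and then
$T_\epsilon=\Omega(N\sigma^2/(\mu\epsilon))$. The larger of these two bounds is
at least half of their sum.
\end{proof}

The same instances rule out the acceleration of higher-order methods.

\begin{corollary}\label{c:high}
Fix an integer $q\ge1$. In the definition of $\mathcal C$, replace the Lipschitz
gradient assumption by $\|\nabla^{q+1}F\|\le L_q$, and let the oracle return all
derivatives of $F$ at the query point exactly. If $L_qD^{q+1}/\epsilon$ is large
enough, then
\[
  T_\epsilon=\Omega\bigl((L_qD^{q+1}/\epsilon)^{1/q}\bigr),
\]
with constants that depend only on $q$.
\end{corollary}

For $q=2$, this matches the $O(1/T^2)$ error bound that \citet{np} proved for
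cubic regularization on nonlinear transformations of convex functions.

\begin{proof}
Use the chain \eqref{e:plain}, with $m=p=1$. By \eqref{e:locked}, all
derivatives of $F$ at $x$ are determined by $x$, $\theta(x)$ and the $v_j$ with
$j\le i(x)+1$, so \eqref{e:error} holds for the stronger oracle. For each
$j\ge2$, the norm of $\nabla^jf$ is bounded independently of $N$, since each
coordinate appears in at most two locks. Also $a$ is an absolute constant. As in
\eqref{e:bounds}, the product rule and $R(M/R)^j\le1$ for $j\ge2$ then give
$\|\nabla^{q+1}F\|=O(1)$. After the rescaling in case (a), this norm is
$O(\alpha/r^{q+1})=O(\epsilon N^q/D^{q+1})$. Take the largest $N$ for which this
bound is at most $L_q$.
\end{proof}

\section{Slow rates for well-conditioned maps}

The chain \eqref{e:plain} yields maps whose distortion bound is of order
$\sqrt\kappa$. One might hope that the convex rates return when the distortion
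is bounded. In this section, we show that they do not.

\begin{theorem}\label{t:dist}
Let $0<\nu\le1$ and $\kappa\ge C\nu^{-4}$. Then both lower bounds of
Theorem~\ref{t:main} hold with $\nu^4\kappa^{1-\nu}$ in place of the leading
factor $\kappa$, even if $h$ is required to be a smooth diffeomorphism of $\R^d$
with distortion at most $C/\nu$.
\end{theorem}

For fixed $\nu$, part (a) gives order $\epsilon^{-3+\nu}$ queries with noise and
$\epsilon^{-1+\nu}$ without it. For $\nu=1/\log\kappa$, the distortion is
$O(\log\kappa)$, and the bounds are within a factor $O(\log^4\kappa)$ of those
in Theorem~\ref{t:main}.

To see what is needed, note that \eqref{e:plain} has a gradient of size
$\sqrt N$ because all of its coordinates can have a slope at once. We avoid this
by building a chain from two copies of a shorter one, together with slowly
varying weights that switch each copy off when it is not in use. The slope spent
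on switching is paid for by the reduced weight of the copy, so the gradient does
not grow with the depth of the recursion.

\begin{lemma}\label{l:tree}
For $0<\nu\le1$ and $k\ge0$, there is an $(N,K,\ell,S)$-chain with
$N=2^{k+1}-1$, $K=O(1/\nu)$, $S=O(1/\nu)$ and $\ell=O((2+\nu)^k/\nu)$.
\end{lemma}

\begin{proof}
Define the smooth functions
\begin{align*}
  w(y)&=1-s(y-3),\\
  \Psi(y)&=\int_y^\infty2s(u+4)\,w(u)\,du,\\
  B(y)&=(1-s(y-1))\int_{-\infty}^y2s(u+4)(1-s(u))\,du .
\end{align*}
Then $0\le\Psi\le16$, with $\Psi'=-2$ on $[-3,3]$ and $\Psi=0$ on $[4,\infty)$.
Also $0\le B\le10$, and $B$ is nonincreasing on $[1,\infty)$ and zero on
$[2,\infty)$. Let $\ell_k=(2+\nu)^k$, $V_0=26$ and $V_{k+1}=2V_k+26\ell_{k+1}$.
Summing a geometric series gives $V_k\le78\ell_k/\nu$.

Let $f_0=\Psi$. Write the argument of $f_{k+1}$ as $(\xi',\xi'',t)$, where $\xi'$
and $\xi''$ are arguments for $f_k$, with last coordinates $t'$ and $t''$. Put
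$y'=t'/\ell_k$, $y''=t''/\ell_k$ and $y=t/\ell_{k+1}$, and define
\begin{align*}
  \bar f&=f_k(\xi')+(1-w(y')^2)\,f_k(\xi'')+w(y')^2\,V_k,\\
  Z&=s(y'-2)\,s(y''-2),\\
  f_{k+1}&=(1-s(y)^2)\,\bar f+\ell_{k+1}\bigl(\Psi(y)+(1-Z)B(y)\bigr).
\end{align*}
We prove the following by induction, for a $K=O(1/\nu)$ that does not depend on
$k$. Here $t$ denotes the last coordinate of $f_k$.
\begin{enumerate}
\item $0\le f_k\le V_k$, $f_k$ is nonincreasing in each coordinate, and
  $f_k=\ell_k\Psi(t/\ell_k)$ if $t\ge2\ell_k$.
\item $\|\nabla f_k\|\le K$.
\item $\|\nabla f_k\|\ge1$ if $t\le3\ell_k$ and all coordinates are at least $-3$.
\item $\sum_j|\partial_jf_k|\max\{\xi_j,0\}\le12K\sum_{i\le k}\ell_i$.
\item $f_k$ satisfies condition (ii) of Definition~\ref{d:chain}.
\end{enumerate}
All five hold for $k=0$ when $K\ge2$. For the inductive step, we compute
\begin{equation}\label{e:dt}
  \partial_tf_{k+1}=
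  \begin{cases}
   -2s(y)s'(y)\bar f/\ell_{k+1}-2s(y+4)\bigl(1-(1-Z)(1-s(y))\bigr), & y\le1,\\
   \Psi'(y)+(1-Z)B'(y), & y\ge1 .
  \end{cases}
\end{equation}
If $y'\le3$, then $\nabla\bar f=(\nabla f_k(\xi'),0)$. If $y'\ge3$, then $\bar f$
depends on $\xi'$ only through $t'$, and, writing $w=w(y')$,
\begin{equation}\label{e:bar}
  2w\le-\partial_{t'}\bar f\le K_0w,\qquad
  \nabla_{\xi''}\bar f=(1-w^2)\nabla f_k(\xi''),
\end{equation}
where $K_0=2+\sup|B'|+(312/\nu)\sup s'$. We will also use that, for
$u\in[0,1]$,
\begin{equation}\label{e:pyth}
  u^2+(1-u^2)^2\le1\le4u^2+(1-u^2)^2 .
\end{equation}

Part 1: We have $0\le\bar f\le2V_k$, which gives the range. Both $\bar f$ and
$1-Z$ are nonincreasing in each coordinate, and \eqref{e:dt} is nonpositive. For
$y\ge2$ we have $s(y)=1$ and $B(y)=0$.

Part 2: If $K\ge K_0$, then \eqref{e:bar} and \eqref{e:pyth} give
$\|\nabla\bar f\|\le K$. Suppose first that $\min\{y',y''\}\le2$. Then $Z$
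vanishes near the point, and \eqref{e:dt} gives
$|\partial_tf_{k+1}|\le K_0s(y)$. So
\[
  \|\nabla f_{k+1}\|^2\le K^2\bigl(s(y)^2+(1-s(y)^2)^2\bigr)\le K^2 .
\]
Otherwise, Part 1 shows that both copies of $f_k$ have gradients of norm at most
$2$, so $\|\nabla\bar f\|\le K_0+2$. Also $|\partial_tf_{k+1}|\le K_0$ and
$\ell_{k+1}B\|\nabla Z\|\le C$. Thus $K=2K_0+C$ suffices.

Part 3: Here $|y|\le3$, so \eqref{e:dt} gives
$|\partial_tf_{k+1}|\ge2\max\{Z,s(y)\}$. If $y',y''\ge3$, then $Z=1$ and we are
done. Otherwise $\|\nabla\bar f\|\ge1$: this is the inductive hypothesis if
$y'\le3$, and follows from it by \eqref{e:bar} and \eqref{e:pyth} if $y'>3$. The
partial derivatives of $\bar f$ and of $1-Z$ have the same sign, so
\[
  \|\nabla f_{k+1}\|^2\ge4s(y)^2+(1-s(y)^2)^2\ge1 .
\]

Part 4: The partial derivative in each of $t'$, $t''$ and $t$ vanishes when that
coordinate exceeds $4\ell_{k+1}$, so these three contribute at most
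$12K\ell_{k+1}$. Among the other coordinates, only those of $\xi'$ contribute if
$y'\le3$, and only those of $\xi''$ if $y'>3$. Their partial derivatives are
those of $f_k$ multiplied by a number in $[0,1]$.

Part 5: If a coordinate of $\xi'$ or $\xi''$ lies in $[-1/8,1/8]$, then $w(y')$
and $Z$ have zero derivative in it. Its partial derivative is then that of $f_k$
multiplied by a number in $[0,1]$. For the first coordinate of $\xi''$, this
number is zero when $|t'|\le1/8$. Finally, if $|t|\le1/8$, then \eqref{e:dt}
equals $-2Z$, which is zero when $|t''|\le1/8$.

This completes the induction. The two copies of $f_k$ use disjoint coordinates,
so the product rule gives
\[
  \sup\|\nabla^2f_{k+1}\|\le\sup\|\nabla^2f_k\|+CK/\ell_k .
\]
Summing over $k$, we get $\|\nabla^2f_k\|=O(K)$.

It remains to supply a gradient when some coordinate is below $-3$. Define
\[
  \pi(t)=\int_0^{-t-1}s(Nu)\,du,\qquad
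  P(\xi)=2\Bigl(1+\sum_{j=1}^N\pi(\xi_j)^2\Bigr)^{1/2}.
\]
The function $\pi$ vanishes on $[-1,\infty)$ and has $-1\le\pi'\le0$. Wherever
$\pi'\ne-1$, we have $\pi\le1/N$, and so $\pi|\pi''|\le C$ everywhere. Hence $P$
is nonincreasing in each coordinate, $\|\nabla P\|\le2$, and
$\|\nabla^2P\|\le C$. Let $\Sigma$ be the sum of $\pi(\xi_j)^2$ over the $j$ with
$\pi'(\xi_j)=-1$. If some $\xi_j<-3$, then $\Sigma\ge1$, and
$\|\nabla P\|^2\ge4\Sigma/(2+\Sigma)\ge1$.

Take $f=f_k+P-f_k(0)-P(0)$ and $\ell=24K\ell_k$. Conditions (i) and (ii) hold,
with gradient bound $K+2$. For (iii), let $\xi_N\le1$ and $v=-\nabla f(\xi)$.
The partial derivatives of $f_k$ and $P$ have the same sign, so
$\|v\|\ge\max\{\|\nabla f_k\|,\|\nabla P\|\}\ge1$. By Part 4, and because
$\partial_jP=0$ when $\xi_j\ge0$, we have $\ip v\xi\le\ell$. Therefore
\[
  \left\|v-\frac\xi{2\ell}\right\|
  \ge\|v\|-\frac{\ip v\xi}{2\ell\|v\|}\ge\frac12 . \qedhere
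\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dist}]
Since $2+\nu\le2^{1+\nu}$, the chain of Lemma~\ref{l:tree} has
$SK^2\ell=O(\nu^{-4}2^{(1+\nu)k})$. Choose the largest $k$ for which this bound
meets the condition of Theorem~\ref{t:chain}. Then
$N=\Omega((\nu^4\kappa)^{1/(1+\nu)})=\Omega(\nu^4\kappa^{1-\nu})$, and the
distortion is $O(1/\nu)$.
\end{proof}

\section{Discussion}

Hidden convexity implies that a point with gradient norm $\epsilon/D$ is
$\epsilon$-optimal. For a general smooth nonconvex function with initial gap of
order $\epsilon$, finding such a point takes order
$LD^2/\epsilon+LD^4\sigma^2/\epsilon^3$ queries \citep{carmon,arjevani}. This is
exactly the rate in Theorem~\ref{t:main}(a). In the worst case, then, the
existence of convex coordinates certifies the points that local search finds,
but does not speed up the search.

Theorem~\ref{t:dist} indicates which extra assumptions can help. A bound on the
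Jacobian of the hidden map and on its inverse does not restore the rate
$\epsilon^{-2}$, whatever dependence on that bound is allowed in the constant.
In particular, the Lipschitz Jacobian assumed by \citet{tyurin} cannot be
replaced by bounded distortion and smoothness of the objective. The reason is
visible in Theorem~\ref{t:rep}: a ridge of height and width $a$ costs a constant
factor in distortion, however small $a$ is.

Our lower bounds concern dimension-free guarantees under a variance bound. They
do not apply in a fixed dimension, or to oracles whose noise is smooth in the
query point, as variance reduction requires. We also do not determine the exact
exponent for each fixed distortion. The case in which $h$ itself is close to the
identity remains open, and it would be interesting to know how much acceleration
survives there.

\appendix
\section{Proof of the upper bounds in Theorem~\ref{t:main}}\label{a:upper}

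We use the argument of \citet{fhh}, with minibatches. Given $x\in\X$, let $G$ be
the average of $B$ stochastic gradients at $x$, and let $x^+$ minimize
$\ip G{y-x}+L\|y-x\|^2$ over $y\in\X$. Smoothness and Young's inequality give
\[
  F(x^+)\le F(x)+\ip G{x^+-x}+L\|x^+-x\|^2+\frac{\|G-\nabla F(x)\|^2}{2L}.
\]
Replace $x^+$ on the right by any fixed $y\in\X$, take expectations, and use
smoothness again:
\[
  \E F(x^+)\le F(y)+\frac{3L}2\|y-x\|^2+\frac{\sigma^2}{2BL}.
\]
Let $x^*$ be a minimizer, and take
$y=h^{-1}((1-\alpha)h(x)+\alpha h(x^*))$ with $\alpha\in[0,1]$. Iterating from
$x_0=0$ with batch sizes $B_k$, the errors $E_k=\E F(x_k)-F^*$ satisfy
\begin{equation}\label{e:rec}
  E_{k+1}\le(1-\alpha)E_k+\frac{3L\alpha^2}2\,\E\|h(x_k)-h(x^*)\|^2
  +\frac{\sigma^2}{2B_kL}.
\end{equation}

For (a), run $n=\lceil8\kappa\rceil$ steps with
$B_k=1+\lfloor\sigma^2(n+1)^2/(LD)^2\rfloor$, and take $\alpha=2/(k+2)$. Then
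\eqref{e:rec} gives $E_{k+1}\le(1-\alpha)E_k+2LD^2\alpha^2$. By induction,
$E_n\le8LD^2/(n+2)\le\epsilon$. The number of queries is
$O(\kappa+\kappa\sigma^2D^2/\epsilon^2)$.

For (b), strong convexity gives $\E\|h(x_k)-h(x^*)\|^2\le2E_k/\mu$. With
$\alpha=1/(6\kappa)$ and $\gamma=1-1/(12\kappa)$, \eqref{e:rec} becomes
$E_{k+1}\le\gamma E_k+\sigma^2/(2B_kL)$. Run
$n=\lceil12\kappa\ln(2\Delta/\epsilon)\rceil$ steps with
\[
  B_k=1+\left\lfloor\frac{24\sigma^2}{\mu\epsilon}\,
  \gamma^{(n-1-k)/2}\right\rfloor .
\]
Since $\sum_{j\ge0}\gamma^{j/2}\le24\kappa$, we get
$E_n\le\gamma^n\Delta+\epsilon/2\le\epsilon$. The number of queries is at most
$n+576\kappa\sigma^2/(\mu\epsilon)$.

\end{document}
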